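# Almost Sure Superlinear Convergence of a Randomized Inertial Spectral Method for Symmetric Positive Definite Systems with at Most Four Distinct Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial spectral projection method of Awwal et al. uses its inertial points only to form the secant pair. We ask whether inertia used in this way can make the underlying spectral iteration, without line search or projection, superlinear where the Barzilai–Borwein method is not. It can, when the inertial parameters are independent Gaussian variables of any mean and any positive variance. On symmetric positive definite systems with at most four distinct eigenvalues, the iteration then converges R-superlinearly from every starting point with probability one. A local version holds for strongly monotone Lipschitz systems that have such a Jacobian at the solution. If seven or more eigenvalues of a linear system are active, superlinear convergence has probability zero. The results cover both Barzilai–Borwein parameters and their geometric mean. They also cover the three-term parameter of Awwal et al. when no eigenvalue is three times another.

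*2020 Mathematics Subject Classification.* 65H10; 65K05; 90C30

*Keywords.* spectral method, inertial step, secant pair, superlinear convergence, randomized algorithm

## 1. Introduction

We are concerned with the system

$$\Omega(z)=0, \tag{1}$$

where $\Omega:\mathbb R^d\to\mathbb R^d$. Spectral methods approach a solution $z^*$ through the iteration

$$z_{k+1}=z_k-\mu_k\Omega(z_k),\qquad k=0,1,2,\ldots \tag{2}$$

The scalar $\mu_k$ is computed from a secant pair $(s,y)$, in which $s$ is a difference of two points and $y$ is the difference of their images. Barzilai and Borwein (BB) [2] took the last two iterates and proposed the first two of the parameters

$$r^{BB1}=\frac{\|s\|^2}{s^Ty},\qquad r^{BB2}=\frac{s^Ty}{\|y\|^2},\qquad r^{GBB}=\frac{\|s\|}{\|y\|}. \tag{3}$$

The third was studied by Dai, Al-Baali and Yang [3].

Convergence is *R-superlinear* if $\|z_k-z^*\|^{1/k}\to0$. On symmetric positive definite systems, the BB method is typically R-superlinear in dimension two [2] and is R-linear in every dimension [5]. Dai and Fletcher [4] used a simplified recurrence for the logarithms of the residual components to predict that superlinear convergence is lost in dimension four.

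Rigorous results beyond the plane are recent. For three unequally spaced eigenvalues, Gu [7] proved that BB1 is R-superlinear exactly when some Rayleigh quotient comes close enough to the spectrum, which happens on a nonempty open set of starting points. In every dimension from four on, Li, Jiang and Hong [9] constructed an open set of problems and starting points on which BB1 is not superlinear. Superlinear convergence in higher dimensions is known for cyclic methods, which fix the steps of a whole cycle at once; see [8] and the account of cyclic steepest descent in [7].

## 2. Motivation

Awwal et al. [1] form the inertial points $w_{k+1}=z_{k+1}+\beta_k(z_{k+1}-z_k)$, take the secant pair between two consecutive ones, and use the parameter

$$r^{N}=r^{GBB}+r^{BB1}-r^{BB2}. \tag{4}$$

Unlike in Polyak's method [10], the inertial term is never added to an iterate. It affects only the measurement of curvature, and the analysis in [1] uses no property of it. This raises a question: *can inertia in the secant pair alone overcome the four-dimensional obstruction to superlinear convergence?*

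We show that it can if the $\beta_k$ are random. To isolate the effect, we omit the line search and projection of [1]. The inertial secant acts like one additional retard in the sense of Friedlander et al. [6]. A dominant component of the residual is then damped at least three times in succession, whereas BB may damp it only twice. Randomness keeps the iteration out of slow cycles. Our lower bounds show that this mechanism stops working by dimension seven.

The logarithmic coordinates used below come from [4], and the sum of the logarithmic depths of the components also serves as a measure of progress in [7]. The new ingredients are a tail bound for all terms that the logarithmic model neglects, an inequality for the resulting delayed recurrence, and a proof that the one pattern violating this inequality is rare.

Section 3 gives the algorithm and the results for linear systems. Section 4 treats nonlinear systems, and Section 5 concludes.

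## 3. Algorithm and its Convergence Results

The following conditions are in force throughout.

**Assumption 3.1.**

- *$\Omega$ is Lipschitz continuous and strongly monotone. It is differentiable at its zero $z^*$, and $A=\Omega'(z^*)$ is symmetric, hence positive definite.*
- *One of the four rules in (3)–(4) is fixed. If it is $r^N$, no eigenvalue of $A$ is three times another.*
- *The $\beta_k$ are independent, with a common density $f$ such that $(1+t^2)f(t)$ is bounded.*

The Gaussian laws and the uniform law on $[0,1)$ satisfy the last condition. The superlinear results will also require $f>0$ on $\mathbb R$.

**Algorithm 1: Inertial spectral method**

**Input:** $z_{-1},z_0\in\mathbb R^d$ and $\mu_0>0$.

**Step 0:** Put $k=0$ and $w_0=z_0+\beta_0(z_0-z_{-1})$.

**Step 1:** Compute $z_{k+1}$ from (2) and put $w_{k+1}=z_{k+1}+\beta_k(z_{k+1}-z_k)$.

**Step 2:** Obtain $\mu_{k+1}$ by applying the rule to $s_k=w_{k+1}-w_k$ and $y_k=\Omega(w_{k+1})-\Omega(w_k)$. If $s_k=0$, put $\mu_{k+1}=\mu_k$.

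**Step 3:** Increase $k$ by one and return to Step 1.

**Remark 3.2.** All $\mu_k$ lie in a compact interval $J\subset(0,\infty)$. The errors $\varepsilon_k=\|z_k-z^*\|$ therefore satisfy $\varepsilon_{k+1}\le e^\Gamma\varepsilon_k$ for some $\Gamma>0$. The *states*

$$X_k=(z_k,\mu_k,\mu_{k+1},\beta_k)$$

form a Markov chain, whose filtration we denote by $\mathcal F_k$. We allow any initial state with $\mu_0,\mu_1\in J$ and $\beta_0\ne0$, and call it *fast* if $\varepsilon_k^{1/k}\to0$ almost surely. Put $\chi_k=|\beta_k|+1/|\beta_k|$.

Positive constants $c,C$ depend only on the problem, the rule, $J$ and $f$. Given a set of initial states, $Z$ denotes a random variable that is bounded in probability uniformly over that set. All three may change from line to line.

**Remark 3.3.** Until Section 4, let $\Omega(z)=A(z-z^*)$ and $g_k=\Omega(z_k)$. Restricting to the span of the spectral components of $g_0$, we may take $A=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ with $\lambda_1<\cdots<\lambda_n$. States are identified under scaling of $g_k$, and superscripts denote components. The state $X_k$ is *regular* if $g_{k+2}$ has no zero component.

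Write $\Phi(s)$ for the rule applied to $(s,As)$. Since $s_{k+1}=(1+\beta_{k+1})(z_{k+2}-z_{k+1})-\beta_k(z_{k+1}-z_k)$, we have

$$\mu_{k+2}=\Phi\big((\tau_kI-A)g_k\big),\qquad \tau_k=\frac1{\mu_k}-\frac{\beta_k}{(1+\beta_{k+1})\mu_{k+1}}. \tag{5}$$

By a change of variables, the conditional density of $\tau_k$ given $\mathcal F_k$ is at most

$$C\min\left\{\frac1{|\beta_k|},\frac{|\beta_k|}{(\tau-1/\mu_k)^2}\right\}\le\frac{C\chi_k}{1+\tau^2}. \tag{6}$$

The function $\Phi$ is smooth in the weights $(s^j)^2/\|s\|^2$. Near the coordinate vector $\mathbf e_i$,

$$1-\lambda_i\Phi(s)=\sum_{j\ne i}\psi(\lambda_j/\lambda_i)(s^j/s^i)^2+O\Big(\max_{j\ne i}|s^j/s^i|^4\Big). \tag{7}$$

For the four rules, $\psi(t)$ equals $t-1$, $t(t-1)$, $(t^2-1)/2$ and $(t-1)(3-t)/2$, respectively. By Assumption 3.1, no coefficient in (7) vanishes.

For $n\ge2$, let $x_k^i=\log|g_k^i|$ and $M_k=\max_i x_k^i$. A maximizing index $I_k$ is the *leader*, and its distance $\delta_k$ from the second largest entry is the *lead*. Note that $M_k=\log\varepsilon_k+O(1)$ and $x^i_{k+1}\le x^i_k+\Gamma$. For vectors, $|\cdot|$ denotes the maximum norm.

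**Lemma 3.4.** *If $g$ is not a multiple of $\mathbf e_i$, then $\Phi((\tau I-A)g)=1/\lambda_i$ for only finitely many $\tau$. If $n\ge2$ and $X_0$ is regular, then almost surely every state is regular and*

$$x_{k+3}=x_{k+2}-2\delta_k\mathbf e_{I_k}+\eta_k, \tag{8}$$

*where, for $u\ge0$,*

$$\mathbb P(|\eta_k|>u\mid\mathcal F_k)\le C\chi_ke^{-cu},\qquad \mathbb P(|\eta_{k+1}|>u\mid\mathcal F_k)\le Ce^{-cu}. \tag{9}$$

*Proof.* Fix $i$ and put $m_j=s^TA^js$. For the four rules, let $U$ be, respectively,

$$m_1,\qquad m_2,\qquad m_2(1+\lambda_i\Phi),\qquad m_1^2m_2^2\big(1-\lambda_i\Phi+2\lambda_i\sqrt{m_0/m_2}\big).$$

Then $P=(1-\lambda_i\Phi)U$ is a form of degree $p$ in the squares $(s^j)^2$. For the first three rules $p=1$. For the last, $p=4$ and

$$P=(m_1m_2-\lambda_im_0m_2+\lambda_im_1^2)^2-\lambda_i^2m_0m_1^2m_2.$$

In all cases $|U|\le C\|s\|^{2p}$ and $U(\mathbf e_i)\ne0$.

Substitute $s=(\tau I-A)g$ with $\|g\|=1$, and put $\nu=\sum_{j\ne i}(g^j)^2$. We claim that the coefficient norm of the polynomial $P(\tau)$ is at least $c\nu$. By (7),

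$$P(\tau)=U(\mathbf e_i)\big((\tau-\lambda_i)g^i\big)^{2p-2}\sum_{j\ne i}\psi(\lambda_j/\lambda_i)(g^j)^2(\tau-\lambda_j)^2+O(\nu^2)$$

coefficientwise, with no remainder when $p=1$. The coefficients of a polynomial $\sum a_j(\tau-\lambda_j)^2$ determine $\sum a_j\phi(\lambda_j)$ linearly for every $\phi$ of degree at most two. The choice $\phi(\lambda)=\psi(\lambda/\lambda_i)$ gives $\sum\psi(\lambda_j/\lambda_i)^2(g^j)^2\ge c\nu$. This proves the claim when $p=1$, and when $\nu$ is small.

By compactness, it remains to show that $P\not\equiv0$ when $p=4$ and $\nu>0$. This is immediate for $g=\pm\mathbf e_j$. Otherwise $m_0$ and $m_2$ are irreducible real quadratics in $\tau$, so $P\equiv0$ forces $m_2=\theta m_0$ for a constant $\theta$. Testing this identity with $\phi(\lambda)=\lambda^2-\theta$ gives $\sum(\lambda_j^2-\theta)^2(g^j)^2=0$. This is impossible with two nonzero components. The claim follows, and with it the assertions on finiteness and regularity.

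We now have, for a polynomial $\widetilde P$ of degree at most $2p$ and coefficient norm one,

$$\frac{c|\widetilde P(\tau)|}{(1+\tau^2)^p}\le\frac{|1-\lambda_i\Phi(s)|}{\nu}\le\frac{C(1+\tau^2)}{\min_j(\tau-\lambda_j)^2}.$$

Factoring the homogenization of $\widetilde P$ into $2p$ linear forms shows that $|\widetilde P|\le e^{-u}(1+\tau^2)^p$ on a set of Cauchy measure at most $Ce^{-u/8}$. The right-hand side exceeds $e^u$ on a set of Cauchy measure at most $Ce^{-u/2}$. For $g=g_k/\|g_k\|$ we have $\log\nu=-2\delta_k1_{\{i=I_k\}}+O(1)$. Thus (5) and (6) give the first bound in (9). The second follows from $\min\{1,t\}\le\sqrt t$ and $\mathbb E\sqrt{\chi_{k+1}}<\infty$. □

Put $V_k=\sum_i(M_k-x_k^i)$. Summing (8) gives

$$V_{T+2}=V_2+2\sum_{k<T}\delta_k-n(M_2-M_{T+2})-\sum_{k<T}\sum_i\eta_k^i. \tag{10}$$

We must therefore compare the total damping $2\sum\delta_k$ with the fall of the maximum. Define $\Delta_k=\delta_k+\delta_{k+1}+\delta_{k+2}$ and

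$$B_k=\min\{\delta_k,\delta_{k+1},\delta_{k+2}\}\,1_{\{I_k\ne I_{k+1},\ I_{k+1}\ne I_{k+2}\}}.$$

Given an integer $N$, call time $k$ *rocking* if $I_k=I_{k+2}$, if $\Delta_k<NB_k$, and if $I_{k+1}$ is in second place at time $k+2$. Put $R_k=\Delta_k$ at rocking times and $R_k=0$ otherwise.

**Lemma 3.5.** *There are absolute constants $N$ and $C$ such that every solution of (8), with arbitrary $\eta_k$, satisfies*

$$2\sum_{k<T}\delta_k\ge\frac{21}5(M_2-M_{T+2})-C(\Delta_0+\Delta_T)-C\sum_{k<T}(|\eta_k|+R_k). \tag{11}$$

*Proof.* From (8) we get $\Delta_{k+1}\le C(\Delta_k+|\eta_k|)$. If $k\ge2$ and $I_{k+1}\ne I_k$, comparing these two components gives

$$\delta_k+\delta_{k+1}\le2\delta_{k-2}1_{\{I_{k-2}=I_k\}}+2|\eta_{k-2}|. \tag{12}$$

First suppose $\eta\equiv0$, and retain the current leader in case of a tie. For $k\ge2$, the step from $k$ to $k+1$ lowers only component $I_{k-2}$. Hence the leader can change at this step only if $I_{k-2}=I_k$. Let $\sigma\in[2,\infty]$ be the first $k\ge2$ with $I_{k+1}=I_k$.

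A *run* is a maximal interval with a constant leader. If $p\ge2$ and $I_p=\cdots=I_{p+5}$, then $0\le\delta_{p+5}=\delta_{p+2}-2\Delta_p$, so $\Delta_p=0$. Thus runs after time 2 have length at most five, unless the sequence becomes constant.

***Claim 1:*** *Up to time $\min\{\sigma+10,N+2\}$, the maximum falls from $M_2$ by at most $C_1\Delta_0+C_1NR_0$, where $C_1$ does not depend on $N$.*

For $2\le k<\sigma$ we have $M_k-M_{k+1}=\delta_k$. By (12), the quantity $Q_k=\delta_k+2\delta_{k-1}+2\delta_{k-2}$ is nonincreasing on $[2,\sigma]$. Hence $\delta_k\le2\Delta_0$ for $k\le\sigma$. The steps before time 7 and the ten steps after $\sigma$ therefore contribute at most $C\Delta_0$.

If $\sigma\ge7$, then (12) gives $Q_{k+4}\le12\delta_k$ for $k=0,1,2$. Also $I_0=I_2\ne I_3=I_1$, and $I_1$ is second at time 2. So $\delta_k\le12B_0$ for $6\le k\le\sigma$, and the remaining steps contribute at most $12NB_0$. If time 0 is rocking, then $B_0\le R_0$. Otherwise $NB_0\le\Delta_0$. This proves Claim 1.

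***Claim 2:*** *In every finite run that starts after $\sigma$, except possibly the first, the sum of the leads is at least $13/6$ times the fall of the maximum.*

Suppose a run starts at $p$ and its predecessor has length at least two, with leader $j$. The first two steps lower only component $j$. Hence the run has length at least three, and

$$a:=\delta_p\le b:=\delta_{p+1}\le G:=\delta_{p+2}.$$

By induction this applies to all runs starting after $\sigma$. The next steps lower the leader by $2a$, $2b$ and $2G$. The leads in the run are therefore the nonnegative terms of

$$a,\quad b,\quad G,\quad G-2a,\quad G-2a-2b.$$

From the start of this run to the start of the next, the maximum falls by exactly $G$.

The last lead but one is at least $G/2$. Indeed, for length three it is $b\ge a>G/2$, and for length four it is $G$. For length five it is $G-2a$, with $G\ge2a+2b\ge4a$.

The sum $\Sigma$ of the leads is at least $a+b+G+(G-2a)^+$. If $b=G$, this is at least $5G/2$. If $b<G$, then $j$ was second at time $p+1$, hence also at time $p$. Let $G'$ be the fall in the preceding run. Then $b-a=2\delta_{p-2}\ge G'$. Moreover, (12) gives $a\le2\delta_{p-3}$, so

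$$G\le2(\delta_{p-3}+\delta_{p-2}+\delta_{p-1})\le6G'.$$

Thus $\Sigma\ge2G+b-a\ge13G/6$, which proves Claim 2.

Together, the claims give

$$M_2-M_{N+2}\le\frac6{13}\sum_{k=0}^{N+5}\delta_k+C_1\Delta_0+C_1NR_0. \tag{13}$$

Fix $N$ so large that $\frac6{13}(N+6)+3C_1\le\frac{10}{21}N$.

Now let $\eta$ be arbitrary. We may set $\eta_k=0$ for $k\ge T$. The recurrence is Lipschitz, because the $i$th component of $\delta_k\mathbf e_{I_k}$ is $(x_k^i-\max_{j\ne i}x_k^j)^+$. Compare the sequence with the unperturbed one issued from $(x_m,x_{m+1},x_{m+2})$. This shows that (13), shifted by $m$, holds with an additional error $C\sum_{k=m}^{m+N+2}|\eta_k|$. Summing over $m<T$ gives

$$\sum_{k=0}^{N-1}(M_{k+2}-M_{T+k+2})\le\frac{10N}{21}\sum_{k=0}^{T+N+4}\delta_k+C\sum_{k<T}(|\eta_k|+R_k).$$

The left side is at least $N(M_2-M_{T+2})-C\Delta_0-C\sum_{k<T}|\eta_k|$. The leads with $k\ge T$ total at most $C\Delta_T$. This proves (11). □

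From now on, $N$ has the value just chosen.

**Lemma 3.6.** *Let $\ell\ge1$, $E_k\in\mathcal F_{k+\ell}$ and $\mathbb P(E_k\mid\mathcal F_k)\le\pi$. Then there is $W\ge0$ with $\mathbb EW\le C\ell\sqrt\pi$ such that*

$$\sum_{k<T}1_{E_k}\le\pi T+WT^{3/4}\quad\text{for all }T.$$

*Proof.* On each residue class modulo $\ell$, the variables $1_{E_k}-\mathbb P(E_k\mid\mathcal F_k)$ are martingale differences of variance at most $\pi$. Weight them by $(k+1)^{-3/4}$. By Doob's inequality, the supremum of the weighted partial sums has $L^2$ norm at most $C\sqrt\pi$. Summation by parts and addition over the classes finish the proof. □

We also need an identity for two components. Suppose $i$ and $j$ occupy the first two places at times $0,\ldots,T-1$. Put $q_k=x_k^i-x_k^j$ and $\zeta_k=\eta_k^i-\eta_k^j$. Then (8) gives $q_{k+3}=q_{k+2}-2q_k+\zeta_k$ for $k<T$. With $\iota=\sqrt{-1}$, $\omega=(1-\iota)/2$ and $Y_k=q_{k+2}+\iota q_{k+1}+(\iota-1)q_k$, this yields

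$$\omega^TY_T=Y_0+\sum_{k<T}\omega^{k+1}\zeta_k. \tag{14}$$

**Lemma 3.7.** *Let $n\ge2$. Over any set of regular initial states with $\chi_0$ bounded,*

$$\sum_{k<T}|\eta_k|\le CT+Z\quad\text{for all }T. \tag{15}$$

*If $\Delta_0$ is also bounded, then $\sum_{k<T}R_k\le CT+Z$ for all $T$. The constant $C$ does not depend on the set.*

*Proof.* Apply Lemma 3.6 to the events $\{|\eta_{k+1}|>u\}$ and sum over $u=0,1,\ldots$ Since $WT^{3/4}\le T+W^4$, and since $\eta_0$ is bounded in probability by (9), we obtain (15).

***Claim:*** *Let $u$ be large and $\ell=\lfloor u^{1/3}\rfloor$. Then*

$$\mathbb P(u<R_{k+\ell+3}\le2u\mid\mathcal F_k)\le Ce^{-c\ell}.$$

Shift time so that we condition on $\mathcal F_{-3}$ and the rocking time is $\ell$. By (9), we may assume $|\eta_k|\le\ell$ for $-2\le k<\ell$. Inequality (12) shows that

$$B_{k+1}\le B_k+|\eta_k|,\qquad\text{and}\qquad I_k=I_{k+2}\ \text{ whenever }B_{k+1}>|\eta_k|. \tag{16}$$

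Work backwards from $B_\ell>u/N$. Throughout $[-2,\ell+2]$, the leader alternates between two indices $i=I_0$ and $j=I_1$, and all leads are at least $cu$. By a union bound we may fix $i$ and $j$. Write $i_k=i$ for even $k$ and $i_k=j$ for odd $k$.

For $0\le k\le\ell+1$, the step from $k$ moves every component other than the leader by at most $\ell$. Hence the next leader is already second at time $k$, and exceeds all remaining components by $cu$. So (14) applies. The definition of rocking gives $|Y_\ell|\le Cu$.

Equation (8) also gives $1/\mu_k=\lambda_{i_k}+O(e^{-cu})$ for $0\le k\le\ell+1$. Put

$$\widehat\tau_k=\lambda_{i_k}-\frac{\lambda_{i_{k+1}}\beta_k}{1+\beta_{k+1}}.$$

The density bound (6) holds for $\widehat\tau_k$ too. Outside an event of probability $Ce^{-c\ell}$, its distances from $\lambda_i$ and $\lambda_j$ therefore lie in $[e^{-\ell},e^\ell]$ for all $0\le k<\ell$. Then $\tau_k-\widehat\tau_k=O(e^{-cu})$, and (5) and (7) give

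$$\zeta_k=\widehat\zeta_k+O(e^{-cu}),\qquad \widehat\zeta_k=a_k+2\log\left|\frac{\widehat\tau_k-\lambda_j}{\widehat\tau_k-\lambda_i}\right|.$$

Here the constant $a_k$ depends only on $i$, $j$ and the parity of $k$.

Take real parts in (14). Since $\operatorname{Re}\omega=1/2$ and $\operatorname{Re}\omega^2=0$,

$$\tfrac12\widehat\zeta_0=-\operatorname{Re}Y_0-\sum_{k=2}^{\ell-1}\operatorname{Re}(\omega^{k+1})\widehat\zeta_k+O(e^{-c\ell}).$$

The main terms on the right do not involve $\beta_1$. Given $\mathcal F_0$ and $\beta_2,\beta_3,\ldots$, the variable $\widehat\zeta_0$ has density at most $C\chi_0$. Indeed, a fixed Möbius map preserves a bound of the form (6), and taking the logarithm of the modulus then gives a bounded density. The probability of the last display is thus at most $\mathbb E\min\{1,C\chi_0e^{-c\ell}\}$. This proves the Claim.

Apply Lemma 3.6 to the events in the Claim, multiply by $2u$, and sum over large powers of two. This bounds by $CT+Z$ the contribution of all rocking times, except those with $k<R_k^{1/3}+3$. For these, (15) and (16) give $R_k\le NB_k\le Z(k+1)$. Hence $k\le Z$, and their total contribution is at most $Z$. □

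The next lemma transfers speed from fast states to nearby states. It concerns a continuous function $D\ge0$ of the state with the following properties.

1. The sets $\{D\le1,\chi\le L\}$ are compact.
2. At each state with $D=0$, every ratio $\varepsilon_k/\varepsilon_0$ is almost surely continuous as a function of the initial state.
3. Every state with $D=0$ is fast.

**Lemma 3.8.** *Suppose properties 1–3 hold, and let $K>0$. There are $\theta,L>0$ such that, with $\mathcal K=\{D\ge\theta,\chi\le L\}$ and $\rho=\inf\{k\ge1:X_k\in\mathcal K\}$,*

$$\log(\varepsilon_T/\varepsilon_0)\le Z-KT\quad\text{for all finite }T\le\rho. \tag{17}$$

*Here $Z$ depends on $K$ but is bounded in probability uniformly over all initial states. In particular, $\limsup\varepsilon_k^{1/k}\le e^{-K}$ almost surely on the event that $\mathcal K$ is visited finitely often.*

*Proof.* Put $K'=K+2$ and $\pi=1/(2K'+2\Gamma)$. Choose $L$ with $\mathbb P(\chi_1>L)\le\pi$. For each state with $D=0$ there is an $m\ge1$ such that $\varepsilon_m<e^{-K'm}\varepsilon_0$ with probability greater than $1-\pi$. By property 2 and Fatou's lemma, the same holds in a neighbourhood. Compactness gives $\theta$ and $m_*$ such that some $m\le m_*$ works for every state with $D<\theta$ and $\chi\le L$.

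Call $k$ *slow* if $\varepsilon_k>0$, $X_k\notin\mathcal K$, and no $m\le m_*$ satisfies $\varepsilon_{k+m}<e^{-K'm}\varepsilon_k$. Given $\mathcal F_{k-1}$, this has probability at most $2\pi$.

Traverse $[1,T]$, advancing by one step at slow times and by a successful $m$ otherwise. This gives

$$\log(\varepsilon_T/\varepsilon_0)\le-K'T+(K'+\Gamma)\big(\#\{1\le k<T:k\text{ slow}\}+m_*+1\big).$$

Lemma 3.6 now yields (17). For the last assertion, apply (17) from each deterministic starting time. □

**Lemma 3.9.** *Let $n\ge2$ and let $X_0$ be regular. There are $m\ge1$ and values $\beta_1,\ldots,\beta_m\notin\{0,-1\}$ for which $g_{m+1}$ has no zero component and $g_{m+2}$ has exactly one.*

*Proof.* By (5), a permitted $\beta_{k+1}$ can produce any $\tau_k$ except $1/\mu_k$ and one other value. If $n=2$, at least one of the choices $\tau_0=\lambda_1,\lambda_2$ is permitted, and it annihilates one component of $g_3$.

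Let $n\ge3$, and let $v_k$ be the normalization of $(\tau_kI-A)g_k$. Choose permitted values $\tau_k\to\lambda_n$ so that $v_k^n\to0$ and no component is annihilated. This is possible by Lemma 3.4. Let $j<n$ be the largest index for which $v_k^j$ does not tend to zero.

All four rules are at least $r^{BB2}$, so $\liminf\mu_k\ge1/\lambda_j$. Consequently,

$$\limsup_{k\to\infty}\left|\frac{1-\lambda_j\mu_k}{1-\lambda_n\mu_k}\right|\le\frac{\lambda_j}{\lambda_n}<1,$$

and $g_k^j/g_k^n\to0$. Along a subsequence on which $|v_k^j|$ is bounded below, we have $|g_k^i|=O(|g_k^j|)$ for all $i<n$. The direction of $g_k$ therefore tends to $\pm\mathbf e_n$ along it.

Put $h=(\lambda_n-\lambda_{n-1})/2$ and take a large $k$ in this subsequence, so that $1/\mu_k<\lambda_n-h$. The function $\tau\mapsto\Phi((\tau I-A)g_k)$ is less than $1/\lambda_{n-1}$ at $\lambda_n\pm h$ and greater than $1/\lambda_{n-1}$ at $\lambda_n$. It thus equals $1/\lambda_{n-1}$ at two points of $(\lambda_n-h,\lambda_n+h)$, and at least one is permitted. Use that point as $\tau_k$ and put $m=k+1$. □

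**Theorem 3.10.** *Let Assumption 3.1 hold with $\Omega(z)=A(z-z^*)$ and $f>0$ on $\mathbb R$. If $A$ has at most four distinct eigenvalues, then every state is fast. In particular, for every input, Algorithm 1 satisfies*

$$\lim_{k\to\infty}\|z_k-z^*\|^{1/k}=0\quad\text{almost surely}.$$

*Proof.* We use induction on $n$. For $n=1$, (5) gives $g_3=0$ almost surely.

Let $2\le n\le4$ and put $D(X_0)=\min_i|g_2^i|/\|g_0\|$. Property 1 is clear, and property 3 follows from the induction hypothesis. For property 2, note that almost surely $s_{k+1}\ne0$ as long as $g_k\ne0$, so the iteration is continuous up to termination. After termination, continuity follows from $\varepsilon_{k+1}\le e^\Gamma\varepsilon_k$.

Fix a large $K$ and let $\mathcal K$ be the compact set from Lemma 3.8. Since $K$ can be arbitrarily large, it suffices to show that $\mathcal K$ is almost surely visited finitely often.

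***Claim:*** *Let $X^*$ be a final state $X_m$ furnished by Lemma 3.9. Then $\mathbb P(\rho<\infty)\to0$ as the initial state tends to $X^*$ through regular states.*

Along such initial states, normalized by $\|g_0\|=1$, the quantities $\chi_0$, $x_0$ and $x_1$ stay bounded. Exactly one entry of $x_2$ tends to $-\infty$, and the others stay bounded. Thus $V_2\to\infty$.

Suppose $T=\rho<\infty$. Since $X_T\in\mathcal K$, the entries of $x_T,x_{T+1},x_{T+2}$ differ by at most a constant depending on $K$.

If $n=2$, then (14) and (15) give $|Y_0|\le Z$ on this event. Since $|Y_0|\to\infty$, its probability tends to zero.

If $n=3$ or $4$, then $\Delta_0$ and $M_0-M_2$ stay bounded. Combining (10), (11) and Lemma 3.7 gives

$$V_{T+2}\ge V_2+\Big(\frac{21}5-n\Big)(M_2-M_{T+2})-C_2T-Z,$$

where $C_2$ does not depend on $K$. By (17), $M_2-M_{T+2}\ge KT-Z$. For $K\ge5C_2$ it follows that $V_2\le Z$ on $\{\rho<\infty\}$. Since $V_2\to\infty$, the Claim is proved.

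Let $F$ be the event that $\mathcal K$ is visited finitely often, and take $X\in\mathcal K$. By Lemma 3.9 and continuity, all states near $X$ reach a prescribed neighbourhood of $X^*$ for a common open set of values $(\beta_1,\ldots,\beta_m)$. This set has positive probability because $f>0$. By the Claim, the probability of $F$ is bounded away from zero near $X$. By compactness, it is at least some $p>0$ throughout $\mathcal K$.

Lévy's zero–one law gives $\mathbb P(F\mid\mathcal F_k)\to1_F$ almost surely. On the complement of $F$, this conditional probability is at least $p$ infinitely often. Hence $\mathbb P(F)=1$. □

The next theorem needs no positivity of $f$. It therefore includes parameters drawn uniformly from the range $[0,1)$ used in [1].

**Theorem 3.11.** *Let Assumption 3.1 hold with $\Omega(z)=A(z-z^*)$. Let $n$ be the number of eigenspaces in which $\Omega(z_2)$ has a nonzero component. Almost surely:*

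- *if $n\ge7$, then $\liminf\|z_k-z^*\|^{1/k}\ge c>0$;*
- *if $n=6$, then $\|z_k-z^*\|\ge e^{-Ck^2}$ for all large $k$, so no R-order greater than one is possible.*

*Proof.* By Lemma 3.4, almost surely no further component vanishes. Restarting at time 2, we may assume that the initial state is regular in dimension $n$.

Every component other than $I_k$ is at most $M_k-\delta_k+3\Gamma$ at time $k+3$. By (8), component $I_k$ is then at most $M_k+2\Gamma-2\delta_k+|\eta_k|$. Therefore

$$\delta_k\le M_k-M_{k+3}+3\Gamma+|\eta_k|.$$

Summing, and using (10) and (15), we obtain

$$0\le V_{T+2}\le(6-n)(M_2-M_{T+2})+CT+Z.$$

For $n\ge7$ this gives $M_{T+2}\ge-CT-Z$, as required.

For $n=6$ it gives $V_k\le Ck+Z$. Each step of (8) damps only one component, so $M_{k+1}\ge M_k-V_k-|\eta_{k-2}|$. Summing this inequality completes the proof. □

**Remark 3.12.** Theorem 3.10 generally fails for a constant parameter $\beta$, already when $n=2$. Put $\mu_0=2/(\lambda_1+\lambda_2)$, so that $H=I-\mu_0A=\operatorname{diag}(t,-t)$ with $0<t<1$. The sequence $z_k=z^*+H^k(z_0-z^*)$, $k\ge-1$, has $s_k=H^ks_0$, and hence $\Phi(s_k)=\Phi(s_0)$. If $\beta\ne\pm t(1+\beta)$, we can choose $z_0$ with $\Phi(s_0)=\mu_0$. Algorithm 1 then generates this sequence, which converges only linearly.

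## 4. Extension to Nonlinear Systems

Theorem 3.10 has no exceptional starting states. This allows it to pass to nonlinear systems by compactness, with differentiability required only at the solution.

**Theorem 4.1.** *Let Assumption 3.1 hold with $f>0$ on $\mathbb R$, and let $\Omega'(z^*)$ have at most four distinct eigenvalues. For fixed $\mu_0$, the probability that Algorithm 1 converges to $z^*$ tends to one as $z_0\to z^*$, uniformly in $z_{-1}$. For every input, convergence to $z^*$ is almost surely R-superlinear whenever it occurs.*

*Proof.* Write the point in a state as $z^*+\varepsilon v$ with $\|v\|=1$. All four rules are invariant under a common scaling of $s$ and $y$. After rescaling, the iteration is therefore Algorithm 1 for

$$\Omega_\varepsilon(v)=\varepsilon^{-1}\Omega(z^*+\varepsilon v).$$

As $\varepsilon\to0$, these maps converge to $v\mapsto Av$ uniformly on bounded sets. Adjoin the states with $\varepsilon=0$, at which the iteration and its error ratios are those of the linear system, and put $D=\varepsilon$.

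Property 1 is clear. Property 2 holds because the linear iteration almost surely has nonzero secants up to termination. Property 3 is Theorem 3.10. The proof of Lemma 3.8 uses only these properties and Remark 3.2, so the lemma applies.

Take $K=1$. If $\rho<\infty$, then $\varepsilon_\rho\ge\theta$, and (17) gives $Z\ge\log(\theta/\varepsilon_0)$. The probability of this tends to zero with $\varepsilon_0$. If $\rho=\infty$, then (17) gives $z_k\to z^*$.

Finally, a trajectory that converges to $z^*$ visits $\mathcal K$ finitely often, whatever the value of $K$. Applying Lemma 3.8 for $K=1,2,\ldots$ gives $\varepsilon_k^{1/k}\to0$ almost surely on that event. □

## 5. Conclusions

Inertia that enters only the secant pair can change the type of convergence of the plain spectral iteration. Under Assumption 3.1, random inertia with a positive density gives almost sure superlinear convergence for up to four distinct eigenvalues. This holds from every starting point for linear systems, and locally, in the sense of Theorem 4.1, for nonlinear ones. It includes the four-dimensional problems of [9], on which BB1 is only linear.

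For linear systems, superlinear convergence almost surely fails with seven or more active eigenvalues. We have not decided whether it holds with five or six, although Theorem 3.11 excludes an R-order above one with six. It also remains open whether Theorem 3.10 holds for parameters drawn uniformly from $[0,1)$.
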